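# Competitive Analysis of Advance Booking: Exact Ratios for Equal Stays and Ordered Menus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball and Queyranne showed that the best competitive ratio for single-leg booking with fares $f_1>\dots>f_m$ is $1/\Delta$, where $\Delta=m-\sum_{i=2}^m f_i/f_{i-1}$. We extend their theorem to reusable capacity that is reserved in advance, for stays that may start at any real time. Suppose that all stays are equally long or, more generally, that a higher-fare product is never shorter and never cheaper per unit of time. Then, with randomization or partial acceptance, the best ratio is exactly $1/(2\Delta)$ for every capacity. For equal stays we also find the exact ratio with arbitrarily many parallel resources, given partial acceptance or randomization with even capacities. When rates and lengths vary independently, we determine the leading term of the ratio, given partial acceptance or large capacity.

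---

An airline seat is sold once. A rental van, a meeting room or a server is sold many times over, and customers reserve it ahead of time for periods of their own choosing. The seller then runs two risks. A cheap booking may displace a more valuable one, as on a flight. It may also straddle two periods that could have been sold separately. This paper studies what the two risks cost together when nothing is known about demand.

We follow the approach of Ball and Queyranne [4]. Orders arrive one at a time, and each decision is final. The *competitive ratio* of a policy is the infimum of $E[v']/v^*$ over all order sequences fixed in advance, where $v'$ is the policy's revenue and $v^*$ is the offline optimum. For a single leg with fares $f_1>\dots>f_m>f_{m+1}=0$, put

$$\Delta=\sum_{i=1}^m\Big(1-\frac{f_{i+1}}{f_i}\Big). \tag{1}$$

The main result of [4] is that nested booking limits attain the ratio $1/\Delta$ and that no policy does better.

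In our model, an order asks for one of $n$ identical units during a *stay* $[s,s+d)$ and offers a total fare $f$. Its *rate* is $r=f/d$. The *product* $(d,f)$ comes from a known *menu*. The start times are arbitrary real numbers, unrelated to the sequence of arrival. The single-leg problem is the case in which all stays coincide. We prove three results.

1. Call a menu *ordered* if $f\le f'$ implies $d\le d'$ and $r\le r'$ for any two of its products. For an ordered menu and any $n$, the best ratio with randomization or partial acceptance is exactly $1/(2\Delta)$. This covers any set of fares with a common length of stay. It also covers a single rate with lengths in $[1,D]$, where the ratio is $1/(2+2\ln D)$.

2. For rates in $[1,R]$ and lengths in $[1,D]$, chosen independently, the reciprocal of the best ratio lies between $2\Delta$ and $2\Delta+2\ln(1+\ln D)+13$, where $\Delta=1+\ln(RD)$. The policy needs partial acceptance or a capacity of order $\Delta^2$.

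3. For equal stays and arbitrarily many parallel resources, the best ratio is the root $\rho^*\in(0,1)$ of
$$\prod_{i=1}^m\Big(1-\rho\Big(1-\frac{f_{i+1}}{f_i}\Big)\Big)=e^{-1/2}. \tag{2}$$
The policy needs partial acceptance, or randomization and even capacities.

**Example:** *A firm has 68 vans. Rentals last 24 hours, may begin at any moment, and are reserved in advance at fares of \$100, \$80 and \$40. What share of the offline revenue can the firm guarantee?*

**Answer:** *File each request under the midnight that it covers. For each midnight, accept at most 20 requests at \$40, at most 30 at \$80 or less, and at most 34 in all. This guarantees $5/17\approx29.4\%$, and no policy guarantees more. See Section 1.1.* □

The single-leg theorem has been extended to demand bounds [11], posted prices [14] and upgrades [1]. Ma and Simchi-Levi [13] treated parallel resources that are used once. Their ratio solves (2) with $e^{-1}$ on the right.

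Much of the work on reusable capacity assumes that a stay begins when its order arrives, as in Lipton and Tomkins [12]. In that setting, Nekouyan et al. [15] give an optimal policy for equal stays. For large capacities, Ekbatani et al. [6] show that the reciprocal of the best ratio is $\ln(RD)$ plus lower-order terms. Our second result shows that advance booking raises the leading coefficient from 1 to exactly 2. Sun et al. [16] obtain guarantees of optimal logarithmic order in slotted time.

The closest model is that of Goyal and Gupta [8], who study advance reservations at a single rate. They show that no policy beats $1/(2+\ln D)$, and their policies are within a constant factor of this bound. Our first result closes that gap. Bachmann, Halldórsson and Shachnai [3] give the ratio $1/2$ for one unit, one fare and one length. We know of no earlier exact ratio for advance booking with several fares or lengths.

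Several of our tools are borrowed. The hard instances use the stacking of slightly shifted intervals from [3]. We nest the stacks, alternately from the left and the right, within the rising fares of [4] and the triangular instances of [10, 13]. The policies use shifted or alternating grids [7, 9], the tracking of a bound on the optimum [14], exponential bid prices [2], and randomly priced units [5, 10, 13].

Throughout, $n$ is a positive integer and the shortest stay has length 1. The quantity accepted for stays covering any one instant may not exceed $n$. As in [4], orders are accepted whole in the *discrete problem* and may be accepted in part in the *continuous problem*. Taking expectations turns any randomized policy into a deterministic continuous policy with the same ratio. Our guarantees hold against the fractional offline optimum, and our impossibility results use only integral offline solutions.

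Section 1 treats equal stays. Section 2 treats ordered menus and bid price controls, and Section 3 treats parallel resources.

## 1 Stays of Equal Length

### 1.1 Derivation of the Ratio

Suppose there are $m$ fares and every stay has length 1. We use Theorem 5 of [4], which states the following. On a single leg of capacity $C$, in the continuous problem, accept orders as far as possible while keeping the total sold at fares $f_i$ or lower within

$$Q_i=\frac C\Delta\sum_{j=i}^m\Big(1-\frac{f_{j+1}}{f_j}\Big),\qquad i=1,\dots,m.$$

This policy has competitive ratio $1/\Delta$.

Every stay contains exactly one integer. Treat each integer as a leg of capacity $n/2$, send each order to its leg, and apply these limits there.

**Proposition 1** *For the continuous problem with equal stays, this policy is feasible and has competitive ratio at least $1/(2\Delta)$.*

**Proof.** A stay that covers time $t$ lies in $(t-1,t+1)$, which contains at most two integers. So the load at $t$ is at most $n$.

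The orders sent to one leg share an instant, so an offline solution accepts at most $n$ of them. Half of that solution is therefore feasible on every leg. Apply the single-leg guarantee and sum over the legs. □

This policy looks wasteful. To show that it cannot be improved, we make nearly all of a policy's bookings meet at one instant, while the offline solution sells every unit on both sides of that instant. For later use, each fare class may have its own length.

**Proposition 2** *Let class $i$ have fare $f_i$ and length $d_i\ge1$. For every $n$, no policy, discrete or continuous, deterministic or randomized, has a competitive ratio larger than $1/(2\Delta)$.*

**Proof.** Fix a positive integer $N$ and $\varepsilon\in(0,1]$. We build a random sequence of *batches*, each consisting of $n$ identical orders. We maintain an open *window*, initially $(0,\varepsilon)$. For $i=m,m-1,\dots,1$, we run a left stage and then a right stage with orders of class $i$.

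At the start of a stage, let the window be $(a,b)$ and let $\delta=(b-a)/N$. Draw a fresh $K$ uniformly from $\{1,\dots,N\}$.

- *Left stage.* For $k=1,\dots,K$, send a batch whose stay ends at $b-k\delta$. The new window is $(b-K\delta,\ b-(K-1)\delta)$.
- *Right stage.* For $k=1,\dots,K$, send a batch whose stay starts at $a+k\delta$. The new window is $(a+(K-1)\delta,\ a+K\delta)$.

Call batch $K$ the *closing* batch of its stage. Since $b-a\le d_i$, every other batch of the stage covers the new window. The windows are nested, so all non-closing batches cover the final window. A policy therefore accepts at most $n$ from all of them together.

Now fix a stage, the history before it, and the policy's random choices. Let $y_k$ be the quantity accepted from batch $k$ when $K=N$. These $N$ batches share an instant, so $\sum_k y_k\le n$. The policy accepts the same $y_k$ whenever $K\ge k$, because it has seen the same orders. Hence it accepts at most $n/N$ from the closing batch in expectation.

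Let $x_i$ be the expected quantity accepted in class $i$. There are $2m$ stages, so

$$\sum_{i=1}^m x_i\le n\Big(1+\frac{2m}N\Big). \tag{3}$$

The two closing batches of class $i$ lie on opposite sides of the window that follows them, so their stays are disjoint. If the sequence stops after class $i$, then $v^*\ge2nf_i$. A policy with ratio $\rho$ must therefore satisfy

$$\sum_{j=i}^m f_jx_j\ge2\rho nf_i,\qquad i=1,\dots,m.$$

Multiply the $i$th inequality by $1/f_i-1/f_{i-1}$, with $1/f_0=0$, and add. This gives $\sum_jx_j\ge2\rho n\Delta$. By (3),

$$\rho\le\frac{1+2m/N}{2\Delta}. \tag{4}$$

Let $N\to\infty$. □

The two propositions give our first theorem. Its discrete version is contained in Theorem 3.

**Theorem 1** *For the continuous problem with equal stays, $m$ fares and any capacity, the best competitive ratio is $1/(2\Delta)$.*

### 1.2 Comparison with Other Booking Regimes

The loss does not depend on long lead times. All start times in Proposition 2 lie in $[-\max_i d_i,\varepsilon]$, so it suffices that customers can book slightly more than one longest stay ahead.

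It does depend on fine start times. The next result shows how the ratio moves from the single-leg value, at $k=1$, to that of Theorem 1 as $k\to\infty$.

**Proposition 3** *Suppose time is divided into slots and every stay consists of $k$ consecutive slots. The best ratio $\rho_k$ for the continuous $m$-fare problem satisfies*

$$\frac{k}{(2k-1)\Delta}\le\rho_k\le\frac1{2\Delta}\Big(1+\frac{2m}{\lfloor k^{1/(2m)}\rfloor}\Big).$$

**Proof.** Choose a uniformly random residue modulo $2k-1$. Treat each slot in that residue class as a leg of capacity $n$, receiving the orders that cover it. Reject all other orders. Stays sent to different legs are disjoint, and each order is sent to a leg with probability $k/(2k-1)$. The single-leg guarantee gives the first inequality.

For the second, give the slots length $1/k$. In Proposition 2, take $N=\lfloor k^{1/(2m)}\rfloor$ and $\varepsilon=N^{2m}/k$. All endpoints are then multiples of $1/k$, and (4) applies. □

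## 2 Multiple Lengths of Stay and Bid Price Controls

We now allow any compact menu with positive fares. For $y\ge f_{\min}$, let $f^-(y)$ be the largest fare not exceeding $y$, and define

$$\Delta=\int_{f_{\min}}^\infty\frac{f^-(y)}{y^2}\,dy. \tag{5}$$

For finitely many fares this equals (1). For an interval of fares it equals $1+\ln(f_{\max}/f_{\min})$, the bid price constant of [4].

### 2.1 Ordered Menus

**Theorem 2** *For any compact menu and any capacity, no policy has a competitive ratio larger than $1/(2\Delta)$.*

**Proof.** Fix $\beta>1$. From each interval $[\beta^kf_{\min},\beta^{k+1}f_{\min}]$, $k\ge0$, that contains a fare, keep one product with the least such fare. This finite submenu reduces $f^-(y)$, and hence $\Delta$, by a factor of at most $\beta$. Apply Proposition 2 and let $\beta\to1$. □

To build a matching policy, represent order $j$ by the rectangle

$$S_j=[s_j,s_j+d_j)\times(0,r_j],$$

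whose area is its fare $f_j$. Subscripts now index orders. The *rank* of order $j$ at a point of $S_j$ is the number of rectangles among $S_1,\dots,S_j$ that contain the point, counting rejected orders too. Let $a_j$ be the area of the part of $S_j$ where this rank is at most $n$. It is known when order $j$ arrives and does not depend on the policy.

**Lemma 1** $\ \sum_j a_j\ge v^*$.

**Proof.** Let $c(p)$ be the number of rectangles containing the point $p$. Then $\sum_ja_j=\int\min\{n,c(p)\}\,dp$. An offline solution $(x_j)$ satisfies $\sum_{j:\,p\in S_j}x_j\le\min\{n,c(p)\}$ at every $p$. The integral of the left side is its revenue. □

For $\ell,h>0$, we define a randomized discrete policy.

**Policy $A(\ell,h)$.** Draw $U$ uniformly from $[0,2\ell)$ and, independently, $H$ uniformly from $(0,h]$. Place *marks* at the points $(U+2k\ell,H)$, $k\in\mathbb Z$. Accept order $j$ if $d_j\le\ell$, $r_j\le h$, and $S_j$ contains a mark at which its rank is at most $n$. Give it the unit whose number is that rank.

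**Lemma 2** *Policy $A(\ell,h)$ never gives one unit to two overlapping stays. It accepts an order with $d_j\le\ell$ and $r_j\le h$ with probability $a_j/(2\ell h)$.*

**Proof.** A stay of length at most $\ell$ that covers a mark at time $t$ lies in $(t-\ell,t+\ell)$. These intervals are disjoint for distinct marks. Two orders with the same unit have the same rank, so they use distinct marks and do not overlap.

The rectangle of an eligible order lies in the strip $\mathbb R\times(0,h]$ and contains at most one mark. Its acceptance probability is thus the expected number of marks in a subset of the strip of area $a_j$. This is $a_j/(2\ell h)$. □

It remains to choose $(\ell,h)$. Draw $Y\ge f_{\min}$ with density $f^-(y)/(\Delta y^2)$. Let $\ell$ and $h$ be the length and rate of the product with fare $f^-(Y)$, and run $A(\ell,h)$. With finitely many fares, this selects the classes with the same probabilities that the *adversary* uses in the proof of Theorem 4 of [4].

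**Theorem 3** *For any compact ordered menu and any capacity, this randomized discrete policy has competitive ratio $1/(2\Delta)$. So does the deterministic continuous policy that accepts the fraction $a_j/(2\Delta f_j)$ of order $j$. Both are best possible.*

**Proof.** Since the menu is ordered, the conditions $d_j\le\ell$ and $r_j\le h$ hold exactly when $f_j\le f^-(Y)$, that is, when $f_j\le Y$. Also $\ell h=f^-(Y)$. By Lemma 2, order $j$ is accepted with probability

$$\int_{f_j}^\infty\frac{a_j}{2f^-(y)}\cdot\frac{f^-(y)}{\Delta y^2}\,dy=\frac{a_j}{2\Delta f_j}.$$

By Lemma 1, the expected revenue is $\sum_ja_j/(2\Delta)\ge v^*/(2\Delta)$. The continuous policy is the expectation of the randomized one, so it is feasible and has the same revenue. Optimality follows from Theorem 2. □

The randomized policy names the unit at the time of booking. For ordered menus, the freedom to reassign units later thus adds nothing to the worst-case guarantee.

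Some condition on the menu is needed. Take two products of fare 1, with lengths 1 and 6, so that $\Delta=1$. Send $n$ orders for $[-1,5)$. A policy with ratio $\rho$ accepts an expected quantity $x\ge\rho n$. Then run the construction of Proposition 2 with the short product, once inside $[-1,2)$ and once inside $[2,5)$. The policy earns at most $x+2(n-x+2n/N)$ in expectation, while $v^*\ge4n$. Letting $N\to\infty$ gives $\rho\le2/5<1/2$.

### 2.2 Bid Price Control

Now let the menu contain every combination of a rate in $[1,R]$ and a length in $[1,D]$, so that $\Delta=1+\ln(RD)$. If $R=1$ or $D=1$, Theorem 3 applies. For the general case, put

$$\kappa=\frac1{1+\ln D},\qquad L=\Delta+\ln(1+\ln D)+4,\qquad B=2L+4.$$

The policy keeps a function $w$ on the time axis, initially equal to $\kappa$. The *bid price* of a stay $I$ is $\int_I(w-\kappa)$. An order with stay $I$, length $d$ and fare $f$ is accepted if $f$ exceeds the bid price. In that case $w$ is multiplied on $I$ by $1+\lambda$, where

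$$\lambda=\frac Bn\cdot\frac f{f+\kappa d}.$$

**Lemma 3** *If $n\ge L^2$, this policy never exceeds the capacity.*

The proof is in the Appendix.

**Theorem 4** *For rates in $[1,R]$ and lengths in $[1,D]$, the reciprocal of the best competitive ratio lies between*

$$2\Delta\qquad\text{and}\qquad2\Delta+2\ln(1+\ln D)+13.$$

*This holds for the continuous problem with any capacity, and for the discrete problem with $n\ge L^2$. In both cases the guarantee is attained deterministically.*

**Proof.** The first bound is Theorem 2. For the second, suppose $n\ge L^2$. An accepted order has $\int_Iw<f+\kappa d$, so it raises $n\int(w-\kappa)$ by at most $n\lambda(f+\kappa d)=Bf$. At the end, therefore, $n\int(w-\kappa)\le Bv'$.

The fare of a rejected order is at most the final bid price of its stay. So an offline solution earns at most $n\int(w-\kappa)$ from rejected orders, and at most $v'$ from accepted ones. Hence $v^*\le(B+1)v'$, and $B+1$ is the stated bound.

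For the continuous problem, choose an integer $M$ with $Mn\ge L^2$. Run the policy with capacity $Mn$ on $M$ copies of each order, and accept the corresponding fraction. □

## 3 Parallel Resources

We return to stays of length 1 and fares $f_1>\dots>f_m$, and allow any number of resources. Resource $g$ has capacity $n_g$. An order lists finitely many *options*, each consisting of a resource, a stay and a fare. The seller grants at most one option or, in the continuous problem, fractions that sum to at most 1.

The left side of (2) decreases from 1 to 0 on $[0,1]$, so $\rho^*$ is well defined. Let $c=1/\rho^*$. For $0<y\le f_1$, let $f^+(y)$ be the least fare that is at least $y$, and put

$$b(y)=\frac{(c-1)f^+(y)+y}{2}.$$

The function $1/b$ is a probability density, because by (2)

$$\int_0^{f_1}\frac{dy}{b(y)}=2\sum_{i=1}^m\ln\frac{cf_i}{(c-1)f_i+f_{i+1}}=1.$$

Our policy combines the grid of Proposition 1 with the ranking method of [13]. Suppose the capacities are even. For each resource $g$ and integer $k$, create $n_g/2$ *tickets*, with independent prices drawn from the density $1/b$. An option can use a ticket of $(g,k)$ if its resource is $g$ and its stay contains $k$.

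Each order receives the option and unused ticket that maximize the *surplus*, defined as fare minus price, provided the surplus is positive. Ties are broken by a fixed ordering. The prices are internal, and the seller collects the full fare.

**Proposition 4** *With equal stays and even capacities, this discrete policy is feasible and has competitive ratio at least $\rho^*$. For the continuous problem, the same ratio is attainable with any capacities.*

**Proof.** Feasibility follows as in Proposition 1. When order $j$ pays $f$ and takes a ticket $\tau$ of price $P$, set $\alpha_j=f-P$ and $\beta_\tau=b(P)$. All other $\alpha_j$ and $\beta_\tau$ are zero. Since $P<f$,

$$\alpha_j+2\beta_\tau=f+(c-1)f^+(P)\le cf.$$

Therefore $\sum_j\alpha_j+2\sum_\tau\beta_\tau\le cv'$.

Now take an order $j$, one of its options with fare $f$, and a ticket $\tau$ that this option can use. Fix all other prices. Let $u\ge0$ be the surplus of order $j$ in the run with $\tau$ deleted. By induction on the orders, every ticket still unused in that run is still unused in the full run. Hence $\alpha_j\ge u$.

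If the price of $\tau$ is below $f-u$, then $\tau$ is taken. Indeed, if it is unused when $j$ arrives, the two runs have coincided so far, and $j$ prefers $\tau$ to every other ticket. It follows that

$$E[\alpha_j+\beta_\tau]\ge u+\int_0^{(f-u)^+}b(y)\,\frac{dy}{b(y)}\ge f.$$

The bound $E[\alpha_j+\beta_\tau]\ge f$ persists after averaging over the other prices.

An offline solution places at most $n_g$ on the stays at resource $g$ that contain $k$. Spread each of these assignments evenly over the $n_g/2$ tickets of $(g,k)$. Each ticket then carries weight at most 2, and each order weight at most 1. Summing the last bound with these weights gives

$$v^*\le E\Big[\sum_j\alpha_j+2\sum_\tau\beta_\tau\Big]\le cE[v'].$$

For the continuous problem, double every capacity and every order, run the policy, and grant half of its expected allocation. □

**Proposition 5** *For any common capacity $n$ and any $\rho>\rho^*$, there is a number of resources for which no policy has competitive ratio $\rho$. This holds even if all options of an order share one stay and one fare.*

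The proof is in the Appendix. The two propositions give the following.

**Theorem 5** *For equal stays, $m$ fares and arbitrarily many parallel resources, the best competitive ratio is the root $\rho^*$ of (2). This holds for the continuous problem, and for the randomized discrete problem with even capacities.*

With one fare, $\rho^*=1-e^{-1/2}\approx0.393$. With the fares of the opening example, $\rho^*\approx0.263$.

Theorem 4 also extends to parallel resources, with $n_g\ge L^2$ for every $g$ in the discrete case. Keep a separate $w$ for each resource, and grant the option with the largest positive excess of fare over bid price. Lemma 3 applies to each resource. Every option's fare is at most its final bid price plus the excess obtained by its order, and these excesses sum to at most $v'$. So again $v^*\le(B+1)v'$.

## 4 Conclusions

For ordered menus, the constant of Ball and Queyranne continues to govern booking when capacity is reusable and reserved in advance. Freely chosen start times cost a factor of exactly two. With equal stays and parallel resources, they replace $e^{-1}$ by $e^{-1/2}$ in the equation for the optimal ratio.

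We have not found the exact ratio when rates and lengths vary independently, or for a fixed number $k\ge2$ of slots per stay. The discrete versions of Theorem 4 with small capacity, and of Theorem 5 with odd capacities, are also left open.

## Appendix

**Proof of Lemma 3.** Since $L\ge5$, we have $B\le L^2\le n$, and so $\lambda\le1$.

A stay that covers time $t$ contains $[t-\frac12,t)$ or $[t,t+\frac12)$. It therefore suffices to show that at most $n/2$ accepted stays contain a given interval $W$ of length $\frac12$.

Number these orders $1,\dots,J$. Let $\mu_j$ be the value of $\int_Ww$ just before order $j$ is accepted. Then

$$\mu_1\ge\kappa/2,\qquad\mu_{j+1}\ge(1+\lambda_j)\mu_j,\qquad\mu_j<f_j+\kappa d_j\le2f_j\le2RD.$$

For $y\in[\mu_j,(1+\lambda_j)\mu_j]$ we have $y\le4f_j$, and hence $d_j/f_j\le\min\{1,4D/y\}$. Since $B/n=(1+\kappa d_j/f_j)\lambda_j$, concavity of the logarithm gives

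$$\ln\Big(1+\frac Bn\Big)\le\Big(1+\frac{\kappa d_j}{f_j}\Big)\ln(1+\lambda_j)\le\int_{\mu_j}^{(1+\lambda_j)\mu_j}\Big(1+\kappa\min\Big\{1,\frac{4D}y\Big\}\Big)\frac{dy}y.$$

For $j<J$, the ranges of integration have disjoint interiors and lie in $[\kappa/2,\,2RD]$. Therefore

$$\begin{aligned}
(J-1)\ln\Big(1+\frac Bn\Big)&\le\ln\frac{4RD}\kappa+\kappa\Big(1+\ln\frac{8D}\kappa\Big)\\
&=\Delta+\ln(1+\ln D)+\ln4+\kappa\ln\frac8\kappa\ \le\ L.
\end{aligned}$$

The last step uses $\kappa\ln(8/\kappa)\le\ln8$ for $0<\kappa\le1$, and $\ln32<4$. Finally, $1/\ln(1+x)\le1/x+1/2$ for $x>0$, so

$$2J\le2+L+\frac{2Ln}B=n+(L+2)-\frac{2n}{L+2}\le n,$$

because $2n\ge2L^2\ge(L+2)^2$ when $L\ge5$. □

**Proof of Proposition 5.** We may assume $\rho<1$. Suppose that the ratio $\rho$ is attainable for every number of resources. After taking expectations, the policy is deterministic and continuous, so we may choose each order in light of its earlier decisions.

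Fix positive integers $N$ and $T$, a number $q$ with $1/q$ an integer at least 2, and fares $\phi_0,\dots,\phi_{T-1}$ from the menu, to be chosen below. Start with $M_0=(N/q)^T$ *live* resources.

The live resources are always divided into groups, each with a window. Initially there is one group, with window $(0,1)$. The *pile* of a resource is the quantity accepted on it for stays that cover its window. A pile never exceeds $n$.

In round $t=0,\dots,T-1$, all orders have fare $\phi_t$, and the groups are processed one after another. For a group of size $G$ with window $(a,b)$, put $\delta=(b-a)/N$ and $e_k=b-k\delta$. For $k=1,\dots,N$, do the following.

1. Send $qGn/N$ orders for $[e_k-1,e_k)$, listing all resources of the group not yet split off.
2. Split off the $G/N$ of these resources that received the least from this batch. Give them the window $(e_k,e_k+\delta)$.
3. Send $qGn/N$ orders for $[e_k,e_k+1)$, listing only the resources just split off.
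4. Retire the fraction $q$ of them with the smallest piles. The others form a group for the next round.

The choice of $M_0$ makes all these counts integers. Round $t$ starts with $M_t=(1-q)^tM_0$ live resources and contains $2qM_tn$ orders.

The offline solution serves every order. The resources retired in step 4 take both the batch of step 1 and that of step 3, whose stays are disjoint.

Let $\xi_t\in[0,1]$ be the fraction of the orders of round $t$ that the policy accepts. Consider a resource split off at index $k$. Its new window lies inside its old one. Everything it accepts in this round covers the new window, except its share of the $k$th batch of step 1.

By step 2, these exceptional shares total at most a fraction $1/(N-k+1)$ of that batch. Over the whole round they total at most $qM_tnH_N/N$, where $H_N=\sum_{k\le N}1/k$. Step 4 does not lower the average pile of the live resources. That average therefore rises in round $t$ by at least $2qn\xi_t-qnH_N/N$. Since it never exceeds $n$,

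$$\sum_tq\xi_t\le\frac12+\frac{TqH_N}{2N}. \tag{6}$$

Put $z_0=(1-\rho)f_m$ and $z_t=z_0(1-q)^{-t}$, so that $M_t$ is proportional to $1/z_t$. The competitive guarantee reads

$$\sum_t\frac{\xi_t\phi_t}{z_t}\ge\rho\sum_t\frac{\phi_t}{z_t}.$$

Choose $\phi_t$ to attain the maximum at $z=z_t$ in

$$\psi(z)=\max_{1\le i\le m}\big\{\rho f_i-(f_i-z)^+\big\}.$$

We have $\xi_t\phi_t\le\xi_tz_t+(\phi_t-z_t)^+$ and $q/z_t=1/z_t-1/z_{t+1}$. Together with (6), the guarantee therefore gives

$$\sum_{t<T}\psi(z_t)\Big(\frac1{z_t}-\frac1{z_{t+1}}\Big)\le\frac12+\frac{TqH_N}{2N}.$$

The function $\psi$ is bounded and continuous on $[z_0,\infty)$. Letting $N\to\infty$, then $T\to\infty$, then $q\to0$, we obtain

$$\int_{z_0}^\infty\frac{\psi(z)}{z^2}\,dz\le\frac12.$$

For $z\ge z_0$ in $[f_{i+1},f_i]$, we have $\psi(z)=\max\{\rho f_{i+1},\ z-(1-\rho)f_i\}$, and $\psi$ is constant beyond $f_1$. Thus $\psi(z_0)=0$, and $\psi$ has slope 1 on the intervals $[(1-\rho)f_i+\rho f_{i+1},\,f_i]$ and slope 0 elsewhere. Integration by parts yields

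$$\frac12\ \ge\ \int_{z_0}^\infty\frac{\psi'(z)}z\,dz=-\sum_{i=1}^m\ln\Big(1-\rho\Big(1-\frac{f_{i+1}}{f_i}\Big)\Big).$$

By (2), this means $\rho\le\rho^*$, a contradiction. □
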